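# Structure exploiting optimization algorithms with few states: Bounds for linear time-invariant methods that are tight up to constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a linear time-invariant gradient-based algorithm can converge when its number of states is prescribed. The objective functions on $\mathbb R^p$ have Hessians between two known positive definite matrices, and the algorithm may use arbitrary matrix coefficients depending on these bounds. Let $\kappa_1\ge\dots\ge\kappa_p\ge1$ be the generalized eigenvalues of the two bounds, and put $\kappa_i=1$ for $i>p$. We prove that the best worst-case rate $\rho_N$ with $N\ge p$ states satisfies
$$\frac1{10K_N}\le1-\rho_N\le\frac{49}{K_N},\qquad K_N=\max_{1\le i\le N}\sqrt{\kappa_i\,\kappa_{N+1-i}}.$$
The limitation already holds for quadratics, while the matching algorithm is explicit and converges globally on the whole class. In particular, gradient descent with a constant nonsymmetric step matrix needs $O(\sqrt{\kappa_1}\log(1/\epsilon))$ iterations whenever at least half of the $\kappa_i$ are bounded by a constant. Without structure, $2p-1$ states improve on gradient descent by at most a constant factor.

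## 1 Introduction

A first order algorithm with constant parameters is a linear system in feedback with a gradient. This viewpoint has made robust control a standard tool for analyzing and designing such algorithms [8, 11]. Michalowsky, Scherer and Ebenbauer [10] used it to design *structure exploiting* algorithms for objective functions with gradient
$$\nabla H(z)=H_1z+T^\top\nabla H_2(Tz),\tag{1}$$
where $H_1$ and $T$ are known and $H_2$ is only known to be smooth and strongly convex. Their algorithms have full matrix coefficients and a state dimension chosen by the designer. They are computed either from a conservative convex program or by a local search, which leaves open how much faster an algorithm of the same size could be.

Gramlich, Ebenbauer and Scherer [5] posed the design problem for any given number $N$ of states and for functions on $\mathbb R^p$ with $Q_-\preceq\nabla^2H\preceq Q_+$. Their convex synthesis requires $N\ge3p$. For $N=p$ they give a gradient method with rate $(\kappa_1-1)/(\kappa_1+1)$, where $\kappa_1$ is the largest eigenvalue of $Q_-^{-1}Q_+$.

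The known limitations mostly concern unstructured functions with condition ratio $\kappa$ and do not depend on $N$. This applies to the oracle bounds in [3, 12], the gain margin bounds in [13, 16] and the bounds on certifiable rates in [9]. The closest exception we know is the bound of order $\kappa^{1/n}$ for $n$-step methods in [2], which assumes among other things that the coefficient matrices are simultaneously triangularizable.

In this paper we determine the best iteration complexity of linear time-invariant algorithms, up to a universal factor, for all $Q_-$, $Q_+$ and $N\ge p$ (Theorem 1). The same answer holds for the class (1). It depends on the whole spectrum of $Q_-^{-1}Q_+$, because a better conditioned direction can carry the momentum of a worse conditioned one. The pair then behaves as if both directions had the geometric mean of their condition ratios.

In detail, we show that no algorithm, however it couples its states, beats such a pairing by more than a constant factor (Theorem 2). We then construct an algorithm that realizes the pairing for nonquadratic functions, although the curvature of both directions and the coupling between them are unknown (Theorem 3). We also prove that the convex synthesis of [10] cannot certify a rate below $(\kappa_1-1)/(\kappa_1+1)$ for any number of states (Proposition 1 and Remark 3), a barrier observed numerically in [10]. That guarantee can therefore be improved by an unbounded factor without adding a state.

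## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\preceq$ for the semidefinite order on real symmetric matrices, and $\mathbb D$ for the open unit disk. The span of the first $i$ unit vectors of $\mathbb R^N$ is denoted by $\mathcal E_i$.

### 2.2 The class of objective functions

**Definition 1.** For $p\times p$ matrices $0\prec Q_-\preceq Q_+$, let $\mathcal S$ be the set of all $H\in\mathcal C^2$ with $Q_-\preceq\nabla^2H(z)\preceq Q_+$ for all $z\in\mathbb R^p$. A class $\mathcal F\subseteq\mathcal S$ is *admissible* if it contains $z\mapsto\frac12z^\top Qz$ for every $Q$ with $Q_-\preceq Q\preceq Q_+$.

We denote the eigenvalues of $Q_-^{-1}Q_+$ by $\kappa_1\ge\dots\ge\kappa_p\ge1$. We set $\kappa_i=1$ for $i>p$, and $\mu_i=1/\kappa_i$ for all $i$. The usual class $\mathcal S_{m,L}$ is given by the Hessian bounds $mI$ and $LI$.

The functions (1), with $H_1$ symmetric and $H_2$ ranging over $\mathcal S_{m_2,L_2}$, form an admissible class for
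$$Q_-=H_1+m_2T^\top T,\qquad Q_+=H_1+L_2T^\top T,$$
provided that $0\le m_2\le L_2$ and $Q_-\succ0$. Indeed, given $Q$ between these bounds, let $E=Q-Q_-$ and let $T^+$ be the pseudoinverse of $T$. From $0\preceq E\preceq(L_2-m_2)T^\top T$ we get $\ker T\subseteq\ker E$ and $0\preceq(T^+)^\top ET^+\preceq(L_2-m_2)I$. Hence the quadratic form $H_2$ with Hessian $m_2I+(T^+)^\top ET^+$ belongs to $\mathcal S_{m_2,L_2}$ and yields $\nabla H(z)=Qz$.

## 3 Problem formulation

An *algorithm with $N$ states* is a recursion
$$x_{k+1}=Ax_k+B\nabla H(Cx_k),\qquad x_k\in\mathbb R^N,\tag{2}$$
with constant real matrices, for which some $D^\dagger\in\mathbb R^{N\times p}$ satisfies
$$CD^\dagger=I_p,\qquad AD^\dagger=D^\dagger.\tag{3}$$
These equilibrium conditions are a standing assumption in [10]; see Theorem 2 there. They imply $N\ge p$ and make $D^\dagger z^\star$ a fixed point, where $z^\star$ minimizes $H$. The algorithms of order $n$ in [10] have $N=np$. The matrices may depend on $Q_-$ and $Q_+$ in any way, and we do not count the cost of storing or applying them.

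The algorithm *has rate* $\rho\in(0,1)$ on $\mathcal F$ if there is an $\eta$ such that
$$\|x_k-D^\dagger z^\star\|\le\eta\rho^k\|x_0-D^\dagger z^\star\|\quad\text{for all }H\in\mathcal F,\ x_0\in\mathbb R^N,\ k\ge0.\tag{4}$$
Let $\rho_N(\mathcal F)$ be the infimum of these rates over all algorithms with $N$ states, and define
$$K_N=\max_{1\le i\le N}\sqrt{\kappa_i\,\kappa_{N+1-i}}.$$
Our main result reads as follows.

**Theorem 1.** For every admissible class $\mathcal F$ and every $N\ge p$,
$$\frac1{10K_N}\le1-\rho_N(\mathcal F)\le\frac{49}{K_N}.$$

The proof has three steps.

- **(S1)** Reduce the design of $(A,B,C)$ to that of a single step matrix (Section 4).
- **(S2)** Bound this matrix and its inverse, which gives the second inequality (Section 5).
- **(S3)** Construct a step matrix that achieves the first inequality (Section 6).

## 4 Reformulation as a step matrix design

Choose an invertible $W$ with $W^\top Q_+W=I_p$ and $W^\top Q_-W=\operatorname{diag}(\mu_1,\dots,\mu_p)$, and put
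$$M=\operatorname{diag}(\mu_1,\dots,\mu_N),\qquad\Sigma=(I_N-M)^{1/2}.$$
To $H\in\mathcal S$ we associate the function
$$\tilde H(y,v)=H(Wy)+\tfrac12\|v\|^2,\qquad(y,v)\in\mathbb R^p\times\mathbb R^{N-p},$$
which satisfies $M\preceq\nabla^2\tilde H\preceq I_N$.

**Lemma 1.** For every $\Gamma\in\mathbb R^{N\times N}$, the recursion
$$x_{k+1}=x_k-\Gamma\nabla\tilde H(x_k)\tag{5}$$
is an algorithm with $N$ states. Conversely, every algorithm with $N$ states takes the form (5) after a linear change of state coordinates that does not depend on $H$.

*Proof.* Partition $\Gamma=[\Gamma_1\ \Gamma_2]$, where $\Gamma_1$ has $p$ columns. Then (5) is (2) with
$$A=I-[0\ \ \Gamma_2],\quad B=-\Gamma_1W^\top,\quad C=[W\ \ 0],\quad D^\dagger=\begin{bmatrix}W^{-1}\\0\end{bmatrix},$$
and (3) holds.

Conversely, let $\Theta=[D^\dagger W\ \ \Theta_2]$, where the columns of $\Theta_2$ form a basis of $\ker C$. By (3), $\Theta$ is invertible, $C\Theta=[W\ \ 0]$, and $\Theta^{-1}(I-A)\Theta=[0\ \ \Gamma_2]$ for some $\Gamma_2$. It remains to set $\Gamma_1=-\Theta^{-1}BW^{-\top}$. ∎

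An auxiliary state is thus the same as an additional optimization variable with known curvature. This explains the convention $\kappa_i=1$ for $i>p$.

## 5 Limits of performance

### 5.1 Bounds on the step matrix

A fast algorithm needs a step matrix that is neither too large nor too small. Stability only constrains eigenvalues, and these say little about the norm of a nonsymmetric matrix. We obtain norm bounds that are free of the dimension by varying the Hessian on arbitrary planes.

**Lemma 2.** Let $\rho\in(0,1)$ and $c=4(1+\sqrt2)$. Suppose that $I-\Gamma(M+\Sigma X\Sigma)$ has spectral radius at most $\rho$ whenever $0\preceq X\preceq I$. Then $\Gamma$ is invertible and
$$\sqrt{\kappa_1}\le\frac{1+\rho}{1-\rho},\tag{6}$$
$$\|\Sigma\Gamma\Sigma\|\le c\rho,\tag{7}$$
$$\|\Sigma M^{-1/2}\Gamma^{-1}M^{-1/2}\Sigma\|\le\frac{c\rho}{1-\rho^2}.\tag{8}$$

The proof is in Appendix A.2. Inequality (6) is the known gain margin bound, and we use the conformal mapping argument behind it [13, 16]. The new ingredients are (7) and (8).

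### 5.2 A lower bound on the convergence rate

**Theorem 2.** Let an algorithm with $N$ states and $\rho\in(0,1)$ be given. If $A+BQC$ has spectral radius at most $\rho$ for all $Q$ with $Q_-\preceq Q\preceq Q_+$, then $(1-\rho)K_N\le49$.

*Proof.* Pass to the form (5). The last $N-p$ diagonal entries of $\Sigma$ vanish. Hence each matrix $M+\Sigma X\Sigma$ with $0\preceq X\preceq I$ equals $\operatorname{blkdiag}(W^\top QW,I)$ for some $Q$ between $Q_-$ and $Q_+$, and Lemma 2 applies.

Fix $i\le j$ with $i+j=N+1$. We claim that
$$\frac{(1-\mu_i)(1-\mu_j)}{\sqrt{\mu_i\mu_j}}\le\frac{c^2\rho^2}{1-\rho^2}.\tag{9}$$
This is trivial if $\mu_j=1$, so let $\mu_j<1$ and put $s=\sqrt{(1-\mu_i)(1-\mu_j)}$. The matrix $\Sigma$ is then invertible on $\mathcal E_j\supseteq\mathcal E_i$, and we write $\Sigma^{-1}$ for this inverse.

The dimensions of $\Gamma\mathcal E_j$ and $\mathcal E_i$ add up to $N+1$. Thus there are nonzero vectors $u\in\mathcal E_i$ and $v\in\mathcal E_j$ with $u=\Gamma v$. By (7) and (8),
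$$\|u\|^2=u^\top\Gamma v\le c\rho\,\|\Sigma^{-1}u\|\,\|\Sigma^{-1}v\|\le\frac{c\rho}{s}\|u\|\|v\|,$$
$$\|v\|^2=v^\top\Gamma^{-1}u\le\frac{c\rho}{1-\rho^2}\|\Sigma^{-1}M^{1/2}v\|\,\|\Sigma^{-1}M^{1/2}u\|\le\frac{c\rho\sqrt{\mu_i\mu_j}}{(1-\rho^2)s}\|u\|\|v\|.$$
The product of these two inequalities is (9).

Now $1\le(1-\mu_i)(1-\mu_j)+\mu_i+\mu_j$ and $\mu_1\le\mu_i\le\mu_j\le1$. With (9) and (6) we obtain
$$\sqrt{\kappa_i\kappa_j}\le\frac{c^2\rho^2}{1-\rho^2}+1+\sqrt{\kappa_1}\le\frac1{1-\rho}\Big(\frac{c^2\rho^2}{1+\rho}+2\Big).$$
The last bracket is at most $c^2/2+2=26+16\sqrt2<49$. ∎

On an admissible class, (4) implies the hypothesis of Theorem 2. This completes step (S2).

**Remark 1.** The argument of [2] evaluates the characteristic polynomial at one. In our setting it compares $\det\Gamma$ with $\det(\Gamma M)$ and gives $(1+\rho)/(1-\rho)\ge(\kappa_1\cdots\kappa_p)^{1/N}$. For $\mathcal S_{m,L}$ with $\kappa=L/m$ and $N=2p-1$, this is $\kappa^{p/(2p-1)}$, which tends to $\sqrt\kappa$ as $p$ grows. Theorem 2 gives the correct order $\kappa$ in every dimension.

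**Remark 2.** Theorem 2 extends to nonlinear recursions $x_{k+1}=\Phi(x_k,\nabla H(\Psi(x_k)))$ on $\mathbb R^N$ with $\Phi,\Psi\in\mathcal C^1$. Suppose that a $\mathcal C^1$ map $\bar x$ satisfies $\Phi(\bar x(z),0)=\bar x(z)$ and $\Psi(\bar x(z))=z$. Suppose also that $\bar x(0)$ is locally exponentially stable with rate $\rho$ for all quadratics in Definition 1. Then the linearization at $\bar x(0)$ satisfies (3) with $D^\dagger=\bar x'(0)$, as well as the hypothesis of Theorem 2. Time invariance cannot be dropped, since varying step sizes accelerate gradient descent [1].

### 5.3 Designs based on a common norm

Two natural design methods are subject to a stronger limitation. It is an elementary counterpart of the sector bound in [9].

**Proposition 1.** Suppose that (3) holds and that, for some norm $|\cdot|$ on $\mathbb R^N$, both $A+BQ_-C$ and $A+BQ_+C$ have operator norm at most $\rho<1$. Then $\rho\ge(\kappa_1-1)/(\kappa_1+1)$.

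*Proof.* Take $e\ne0$ with $Q_+e=\kappa_1Q_-e$, and put $x=D^\dagger e$ and $b=BQ_-e$. By (3), $|x+b|\le\rho|x|$ and $|x+\kappa_1b|\le\rho|x|$. Hence $\kappa_1(1-\rho)|x|\le\kappa_1|b|\le(1+\rho)|x|$. ∎

This covers every method $z_{k+1}=z_k-G\nabla H(z_k)$ with a symmetric step matrix $G$. Convergence forces $G\succ0$, and all matrices $I-GQ$ are then self-adjoint for the inner product defined by $G^{-1}$.

**Remark 3.** Proposition 1 also covers the rates certified by the convex synthesis in [10, Theorem 7 and Section 6.2]. That synthesis uses a block diagonal Lyapunov matrix. Its matrix inequality states that $P_{22}\succ0$ and
$$\chi_+^\top P_{11}\chi_+-\chi^\top P_{11}\chi+\xi_+^\top P_{22}\xi_+-\xi^\top P_{22}\xi+\sigma(\chi,y,w)<0$$
for all $(\chi,\xi,w)\ne0$, where
$$y=\rho^{-1}TC\xi,\qquad\xi_+=\rho^{-1}(A+BQ_-C)\xi+BT^\top w,\qquad\chi_+=A_\Delta\chi+B_\Delta\begin{bmatrix}y\\w\end{bmatrix}.$$
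Here $A_\Delta$ is nilpotent. The multiplier term satisfies $\sigma(\chi,0,0)=0$, and $\sigma(0,y,w)$ is a multiple of $w^\top((L_2-m_2)y-w)$.

Taking $\xi=0$ and $w=0$ gives $A_\Delta^\top P_{11}A_\Delta\prec P_{11}$, hence $P_{11}\succ0$. Taking $\chi=0$ and $w\in\{0,(L_2-m_2)y\}$ then gives the hypothesis of Proposition 1 for the norm defined by $P_{22}$.

## 6 Structure exploiting algorithms

### 6.1 Pairing of directions

We turn to step (S3). Write $K=K_N$ and $i'=N+1-i$. Call an index $i$ *stiff* if $\kappa_i>5K$. Its partner then satisfies $\kappa_{i'}\le K^2/\kappa_i<K/5$ and is not stiff. The pairs $\{i,i'\}$ with $i$ stiff are therefore disjoint.

Let $\Gamma$ agree with the identity matrix, except that for each stiff $i$
$$\begin{bmatrix}\Gamma_{ii}&\Gamma_{ii'}\\\Gamma_{i'i}&\Gamma_{i'i'}\end{bmatrix}=\begin{bmatrix}1&\frac12\\-\frac12&K/\kappa_i\end{bmatrix}.\tag{10}$$
The skew-symmetric part lets the gradient in direction $i$ displace coordinate $i'$ from its optimal value. The gradient in direction $i'$ senses this displacement and drives coordinate $i$, much as a velocity would. The small entry $K/\kappa_i$ acts as friction.

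**Theorem 3.** Let $N\ge p$ and let $\Gamma$ be given by (10). For all $H\in\mathcal S$ and $x_0\in\mathbb R^N$, the iterates of (5) satisfy
$$\tilde H(x_k)-\min\tilde H\le21\Big(1-\frac1{5K_N}\Big)^k\big(\tilde H(x_0)-\min\tilde H\big).$$

The proof is in Appendix A.3. Since $\mu_1I\preceq\nabla^2\tilde H\preceq I$, we obtain (4) with $\eta=\sqrt{21\kappa_1}$ and $\rho=1-1/(10K_N)$. This completes the proof of Theorem 1. The universal factor $21$ also shows that the rate is not bought with a large transient in the function values.

Skew-symmetric drift terms are a classical means of speeding up Gaussian diffusions [6, 7], where time is continuous and the Hessian is fixed. Theorem 3 has to cope with a finite step and with a Hessian that is unknown and varies along the trajectory.

### 6.2 Uncertainty of low rank

If every uncertain direction can be paired with a direction of known curvature, the constant improves to that of the Triple Momentum Method [14].

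**Proposition 2.** Let $r=\operatorname{rank}(Q_+-Q_-)\ge1$ and $N\ge\max\{p,2r\}$. Then some algorithm with $N$ states has rate $1-1/\sqrt{\kappa_1}$ on $\mathcal S$.

The proof is in Appendix A.4. For the class (1) with $\operatorname{rank}T\le p/2$, this rate is thus available at order $n=1$.

### 6.3 Examples

The number $K_N$ is nonincreasing in $N$ and equals $\sqrt{\kappa_1}$ for $N\ge2p$. Table 1 evaluates it for three spectra.

| Spectrum | Symmetric step matrix | $N=p$ | $p<N<2p$ | $N\ge2p$ |
|---|---|---|---|---|
| $\kappa_1=\dots=\kappa_p=\kappa$ | $\kappa$ | $\kappa$ | $\kappa$ | $\kappa^{1/2}$ |
| $\kappa_1=\kappa,\ \kappa_2=\dots=\kappa_p=\kappa^{2/3}$ | $\kappa$ | $\kappa^{5/6}$ | $\kappa^{2/3}$ | $\kappa^{1/2}$ |
| $\kappa_i=\kappa^{(p-i)/(p-1)}$ | $\kappa$ | $\kappa^{1/2}$ | $\kappa^{1/2}$ | $\kappa^{1/2}$ |

**Table 1.** The best value of $1/(1-\rho)$, up to universal constants, for $p\ge2$.

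The first row is the unstructured class $\mathcal S_{m,L}$. Momentum methods use $2p$ states, and removing a single one of them loses all acceleration, however large $p$ is. Indeed, Theorem 2 gives $1-\rho\le49/\kappa$ for every $N\le2p-1$.

For $N=p$, Theorem 3 concerns the method $z_{k+1}=z_k-W\Gamma W^\top\nabla H(z_k)$, which stores nothing but its iterate. One index in each pair $(i,p+1-i)$ is at least $\lceil(p+1)/2\rceil$. If at least half of $\kappa_1,\dots,\kappa_p$ are at most $b$, it follows that
$$K_p\le\sqrt{b\,\kappa_1}.$$

For instance, regularized logistic regression has the form (1) with $H_1=\lambda I$, $m_2=0$, $L_2=1/4$ and data matrix $T$. Here $\kappa_i=1+\tau_i/(4\lambda)$, where $\tau_i$ are the eigenvalues of $T^\top T$. If at least half of these are at most $4\lambda$, then $K_p\le\sqrt{2\kappa_1}$, even when $T$ has full rank.

## 7 Conclusions and Outlook

For Hessians between two known matrices, the iteration complexity of linear time-invariant algorithms with $N$ states is of order $\max_i\sqrt{\kappa_i\kappa_{N+1-i}}$ times the usual logarithmic factor. This determines, up to a constant, how far any design of order $n$ for the parametrized class in [10] can be improved. Order $n=2$ always suffices, and order $n=1$ suffices precisely when $K_p$ is comparable to $\sqrt{\kappa_1}$.

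We have not optimized the constants $10$ and $49$, and the exact value of $\rho_N$ remains open. Theorem 3 also applies to the subclasses in [10] for which $H_2$ has a diagonal Hessian. These subclasses need not be admissible, so Theorem 2 does not cover them. It would be interesting to know whether they allow a better rate with the same number of states.

## References

[1] J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging I: Multi-step descent and the silver stepsize schedule. arXiv:2309.07879, 2023.

[2] Y. Arjevani, S. Shalev-Shwartz, and O. Shamir. On lower and upper bounds for smooth and strongly convex optimization problems. arXiv:1503.06833, 2015.

[3] Y. Drori and A. Taylor. On the oracle complexity of smooth strongly convex minimization. arXiv:2101.09740, 2021.

[4] J. Globevnik. Schwarz's lemma for the spectral radius. *Rev. Roumaine Math. Pures Appl.*, 19, 1974.

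[5] D. Gramlich, C. Ebenbauer, and C. W. Scherer. Convex synthesis of accelerated gradient algorithms for optimization and saddle point problems using Lyapunov functions. arXiv:2006.09946, 2020.

[6] C.-R. Hwang, S.-Y. Hwang-Ma, and S.-J. Sheu. Accelerating Gaussian diffusions. *Ann. Appl. Probab.*, 3(3):897–913, 1993.

[7] T. Lelièvre, F. Nier, and G. A. Pavliotis. Optimal non-reversible linear drift for the convergence to equilibrium of a diffusion. *J. Stat. Phys.*, 152:237–274, 2013.

[8] L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 26(1):57–95, 2016.

[9] L. Lessard and P. Seiler. Direct synthesis of iterative algorithms with bounds on achievable worst-case convergence rate. arXiv:1904.09046, 2019.

[10] S. Michalowsky, C. Scherer, and C. Ebenbauer. Robust and structure exploiting optimization algorithms: An integral quadratic constraint approach. arXiv:1905.00279, 2019.

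[11] J. Miller, C. Scherer, F. Jakob, and A. Iannelli. Structure, analysis, and synthesis of first-order algorithms. arXiv:2603.24795, 2026.

[12] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[13] V. Ugrinovskii, I. R. Petersen, and I. Shames. A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions. arXiv:2305.06593, 2023.

[14] B. Van Scoy, R. A. Freeman, and K. M. Lynch. The fastest known globally convergent first-order method for minimizing strongly convex functions. *IEEE Control Syst. Lett.*, 2(1):49–54, 2018.

[15] C. Villani. Hypocoercivity. *Mem. Amer. Math. Soc.*, 202(950), 2009.

[16] W. Wu, J. Chen, M. R. Jovanović, and T. T. Georgiou. Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm. arXiv:2409.19882, 2024.

## A Appendix

### A.1 A Schwarz lemma for real compressions

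The function $\varphi(w)=(\sqrt w-1)/(\sqrt w+1)$ maps $\mathbb C\setminus(-\infty,0]$ holomorphically onto $\mathbb D$, with $\varphi(1)=0$ and $\varphi'(1)=1/4$.

**Lemma 3.** Let $F:\mathbb D\to\mathbb C^{N\times N}$ be holomorphic, with $F(0)=I$ and $F'(0)$ real. Suppose that $U^\top F(\lambda)U$ has no eigenvalue in $(-\infty,0]$ for any $\lambda\in\mathbb D$ and any real $U$ with one or two orthonormal columns. Then $\|F'(0)\|\le4(1+\sqrt2)$.

*Proof.* Fix such a $U$, and put $G=U^\top FU$ and $Y=G'(0)/4$. We first show that $Y$ has spectral radius at most one. This is a form of the spectral Schwarz lemma [4].

By the holomorphic functional calculus, $\varphi(G(\lambda))$ is holomorphic on $\mathbb D$, has its eigenvalues in $\mathbb D$, and equals $\lambda Y+O(\lambda^2)$. Thus $\operatorname{tr}\big(\varphi(G(\lambda))^n\big)=\lambda^n\operatorname{tr}Y^n+O(\lambda^{n+1})$ is bounded by $2$ in modulus. Cauchy's estimate gives $|\operatorname{tr}Y^n|\le2$ for all $n$. If $y_l$ are the eigenvalues of $Y$, the function $\sum_l(1-wy_l)^{-1}=\sum_{n\ge0}w^n\operatorname{tr}Y^n$ therefore has no pole in $\mathbb D$. Hence $|y_l|\le1$.

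With one column, this says that $|v^\top F'(0)v|\le4$ for all real unit vectors $v$, which settles the case $N=1$.

For $N\ge2$, choose real unit vectors $u,v$ with $u^\top F'(0)v=\|F'(0)\|$. Let the columns of $U$ span a plane containing both, so that $\|F'(0)\|=4\|Y\|$. Write
$$Y=\begin{bmatrix}a&-b\\b&a\end{bmatrix}+Y_0,$$
where $Y_0$ is symmetric with eigenvalues $\pm e$, $e\ge0$. By the one-column case, the eigenvalues $a\pm e$ of the symmetric part of $Y$ lie in $[-1,1]$, so $e\le1$. By the two-column case, $a^2+b^2-e^2=\det Y\le1$. Consequently $\|Y\|\le\sqrt{a^2+b^2}+e\le\sqrt2+1$. ∎

### A.2 Proof of Lemma 2

The choice $X=0$ shows that $(\zeta-1)I+\Gamma M$ is invertible for $|\zeta|>\rho$. Taking $\zeta=1$, we see that $\Gamma$ is invertible. Hence
$$P(\zeta)=I+\Sigma\big((\zeta-1)\Gamma^{-1}+M\big)^{-1}\Sigma$$
is holomorphic on $\Omega=\{|\zeta|>\rho\}\cup\{\infty\}$, and
$$P(\zeta)=I+\zeta^{-1}\Sigma\Gamma\Sigma+O(\zeta^{-2})\ \text{ as }\zeta\to\infty,\qquad P(1)=M^{-1},\qquad P'(1)=-\Sigma M^{-1}\Gamma^{-1}M^{-1}\Sigma.\tag{11}$$

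**Compressions of $P$.** For finite $\zeta\in\Omega$ and $0\preceq X\preceq I$, the hypothesis gives
$$0\ne\det\big((\zeta-1)I+\Gamma(M+\Sigma X\Sigma)\big)=\det\big((\zeta-1)I+\Gamma M\big)\det\big(I+X(P(\zeta)-I)\big).$$
Let $U$ be real with full column rank, and let $\tau\ge0$. The matrix $X=U(U^\top U+\tau I)^{-1}U^\top$ satisfies $0\preceq X\preceq I$, and
$$\det\big(I+X(P(\zeta)-I)\big)=\frac{\det(U^\top P(\zeta)U+\tau I)}{\det(U^\top U+\tau I)}.$$
Together with $P(\infty)=I$, this shows that
$$U^\top P(\zeta)U\ \text{ has no eigenvalue in }(-\infty,0]\text{ for any }\zeta\in\Omega.\tag{12}$$

**Proof of (6).** By (12), $\lambda\mapsto\varphi(P_{11}(\rho/\lambda))$ maps $\mathbb D$ into $\mathbb D$, and it vanishes at zero. The Schwarz lemma at $\lambda=\rho$ gives $\varphi(\kappa_1)\le\rho$, which is (6).

**Proof of (7).** By (11) and (12), Lemma 3 applies to $F(\lambda)=P(\rho/\lambda)$. Here $F'(0)=\rho^{-1}\Sigma\Gamma\Sigma$.

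**Proof of (8).** The map $\zeta(\lambda)=\rho(1+\rho\lambda)/(\rho+\lambda)$ sends $\mathbb D$ onto $\Omega$, with $\zeta(0)=1$ and $\zeta'(0)=-(1-\rho^2)/\rho$. Put $F(\lambda)=M^{1/2}P(\zeta(\lambda))M^{1/2}$. By (11),
$$F(0)=I,\qquad F'(0)=\frac{1-\rho^2}{\rho}\,\Sigma M^{-1/2}\Gamma^{-1}M^{-1/2}\Sigma.$$
Lemma 3 applies by (12) with $M^{1/2}U$ in place of $U$, and it gives (8). ∎

### A.3 Proof of Theorem 3

Translate the minimizer of $\tilde H$ to the origin, subtract the minimal value, and call the resulting function $f$. Fix $x$ and write
$$g=\nabla f(x),\qquad x^+=x-\Gamma g,\qquad h=\nabla f(x^+).$$
Since $M\preceq\nabla^2f\preceq I$, Taylor's theorem and [12, Theorem 2.1.5] give
$$f(x^+)-f(x)\le-h^\top\Gamma g-\tfrac12\|h-g\|^2,\tag{13}$$
$$f(x)\le g^\top x-\tfrac12x^\top Mx,\tag{14}$$
$$\|g\|^2\le2f(x),\qquad x^\top Mx\le2f(x).\tag{15}$$

Let $t=1/(5K)$ and define
$$V(x)=f(x)+\sum_{i\text{ stiff}}q_i(x),\qquad q_i(x)=\tfrac12g_ig_{i'}+\frac{K}{2\kappa_i}g_{i'}^2-2t\,x_ix_{i'}.$$
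As in [5], this is the objective function plus a quadratic form in the state and the gradient. The last term is a cross term of the kind used in hypocoercivity [15]. It suffices to prove
$$\tfrac1{10}f\le V\le\tfrac{21}{10}f\qquad\text{and}\qquad V(x^+)\le(1-t)V(x).\tag{16}$$

When treating a single pair $(i,i')$, we denote its components by the subscripts $1$ and $2$, and we put
$$\alpha=\sqrt{\mu_i},\qquad\beta=\frac1{K\alpha},\qquad\varepsilon=\frac\alpha\beta=\frac K{\kappa_i}.$$
The definitions of $K$ and of stiffness give
$$\beta^2\le\mu_{i'}\le1,\qquad0<\varepsilon<\tfrac15,\qquad t=\frac{\alpha\beta}5=\frac{\varepsilon\beta^2}5.$$
We also use the scaled variables $a=\alpha x_1$, $b=\beta x_2$, $u=g_1/\beta$ and $v=g_2/\beta$.

**Comparison of $V$ and $f$.** Since $2tx_1x_2=\frac25ab$, we have
$$-\tfrac14(g_1^2+g_2^2)-\tfrac15(a^2+b^2)\le q_i\le\tfrac7{20}(g_1^2+g_2^2)+\tfrac15(a^2+b^2).$$
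The pairs are disjoint, and the sum of $a^2+b^2$ over all pairs is at most $x^\top Mx$. Summing and using (15) proves the first part of (16).

**Splitting the increment.** We have
$$V(x^+)-(1-t)V(x)=\big(f(x^+)-f(x)\big)+tf(x)+\sum_{i\text{ stiff}}\big(q_i(x^+)-q_i(x)+tq_i(x)\big).$$
After inserting (13) and (14), the right-hand side is bounded by a sum of one contribution for each unpaired index and one for each pair. We show that all contributions are nonpositive.

**Unpaired indices.** An unpaired index $l$ is not stiff, so $\mu_l\ge t$. Its contribution is
$$-\tfrac12(h_l^2+g_l^2)+t\big(g_lx_l-\tfrac12\mu_lx_l^2\big)\le-\tfrac12g_l^2+\frac t{2\mu_l}g_l^2\le0.$$

**Pairs.** The update of a pair is
$$x_1^+=x_1-g_1-\tfrac12g_2,\qquad x_2^+=x_2+\tfrac12g_1-\varepsilon g_2.$$
Since $\mu_{i'}\ge\beta^2$, its contribution is at most $E_1+tE_2$, where
$$\begin{aligned}
E_1={}&-h_1\big(g_1+\tfrac12g_2\big)-h_2\big(\varepsilon g_2-\tfrac12g_1\big)-\tfrac12(h_1-g_1)^2-\tfrac12(h_2-g_2)^2\\
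&+\tfrac12(h_1h_2-g_1g_2)+\tfrac\varepsilon2(h_2^2-g_2^2),\\
E_2={}&g_1x_1+g_2x_2-\tfrac12(a^2+b^2)-2(x_1^+x_2^+-x_1x_2)+q_i(x).
\end{aligned}$$

With $d=h_2-g_2$, the first expression equals
$$E_1=-\tfrac12(h_1^2+g_1^2)+\tfrac12(h_1+g_1)d-\tfrac{1-\varepsilon}2d^2-\varepsilon g_2^2.$$
We use $\frac12h_1d\le\frac12h_1^2+\frac18d^2$, $\ \frac12g_1d\le\frac14g_1^2+\frac14d^2$ and $\frac38\le\frac{1-\varepsilon}2$. This yields
$$E_1\le-\tfrac14g_1^2-\varepsilon g_2^2=-t\Big(\frac5{4\varepsilon}u^2+5v^2\Big)\le-t(6u^2+5v^2).\tag{17}$$

For the second expression, the update gives
$$-2(x_1^+x_2^+-x_1x_2)=-x_1g_1+2\varepsilon x_1g_2+2x_2g_1+x_2g_2+g_1^2+\big(\tfrac12-2\varepsilon\big)g_1g_2-\varepsilon g_2^2.$$
The terms $x_1g_1$ cancel in $E_2$, and $\varepsilon x_1g_2=av$. Therefore
$$E_2=2(a+b)v+2bu-\tfrac12(a^2+b^2)-\tfrac25ab+\beta^2\Big(u^2+(1-2\varepsilon)uv-\tfrac\varepsilon2v^2\Big).$$
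The last term is at most $u^2+|uv|\le\frac32u^2+\frac12v^2$. Moreover,
$$2(a+b)v\le\tfrac29(a+b)^2+\tfrac92v^2,\qquad2bu\le\tfrac29b^2+\tfrac92u^2.$$
It follows that
$$E_2\le6u^2+5v^2-\Big(\tfrac5{18}a^2-\tfrac2{45}ab+\tfrac1{18}b^2\Big)\le6u^2+5v^2,\tag{18}$$
because $\frac2{45}|ab|\le\frac1{45}(a^2+b^2)$. By (17) and (18), $E_1+tE_2\le0$. This proves the second part of (16). ∎

### A.4 Proof of Proposition 2

We use the following convergence result for the Triple Momentum Method [14]. Let $\rho=1-\sqrt{\mu_1}$ and
$$\nu_1=1+\rho,\qquad\nu_2=\frac{\rho^2}{2-\rho},\qquad\nu_3=\frac{\rho^2}{(1+\rho)(2-\rho)}.$$
For every $\phi\in\mathcal S_{\mu_1,1}$ with minimizer $0$, the recursion
$$\xi_{k+1}=\xi_k+\nu_2(\xi_k-\xi_{k-1})-\nu_1\nabla\phi\big(\xi_k+\nu_3(\xi_k-\xi_{k-1})\big)\tag{19}$$
satisfies $\|\xi_k\|\le\eta\rho^k(\|\xi_0\|+\|\xi_{-1}\|)$, with $\eta$ depending only on $\mu_1$.

Let $f$ be as in Appendix A.3, and split $x=(y,e,w)\in\mathbb R^r\times\mathbb R^r\times\mathbb R^{N-2r}$. We have $0\preceq I-\nabla^2f\preceq I-M$ and $\mu_i=1$ for $i>r$. Hence $I-\nabla^2f$ vanishes outside its leading $r\times r$ block, so that
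$$f(x)=\phi(y)+\tfrac12\|e\|^2+\tfrac12\|w\|^2$$
for some $\phi\in\mathcal S_{\mu_1,1}$ with minimizer $0$. Choose
$$\Gamma=\operatorname{blkdiag}\left(\begin{bmatrix}(1+\nu_3)\nu_1&\nu_3-(1+\nu_3)\nu_2\\\nu_1&1-\nu_2\end{bmatrix}\otimes I_r,\ I_{N-2r}\right).$$
Then (5) reads
$$e_{k+1}=\nu_2e_k-\nu_1\nabla\phi(y_k),\qquad y_{k+1}=y_k-\nu_3e_k+(1+\nu_3)e_{k+1},\qquad w_{k+1}=0.$$
Put $\xi_k=y_k-\nu_3e_k$ for $k\ge0$, and $\xi_{-1}=\xi_0-e_0$. Then $e_k=\xi_k-\xi_{k-1}$ for all $k\ge0$, and $\xi_k$ obeys (19). Hence the whole state converges with rate $\rho$. ∎
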